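# The Exact Accuracy of Uniform Edge Sampling for Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering uses the bottom $k$ eigenvectors of a graph Laplacian. We determine how accurately they can be recovered from a linear number of uniformly sampled edges. Consider any regular graph whose degree is at least polynomial in $\log n$ and the inverse eigengap, and sample $cn/2$ edges. If $c(1-\lambda_k)^2$ exceeds $1$ by a constant margin, we compute a $k$-dimensional subspace that captures a fraction $q(c,1-\lambda_i)-\varepsilon$ of the $i$-th eigenvector, simultaneously for all $i\le k$. The function $q$ is given by the effective resistance of a Poisson branching tree. No estimator does better in the worst case, whatever its running time. In particular, recovery becomes possible at exactly $n/(2(1-\lambda_k)^2)$ edges. This is the Kesten–Stigum threshold of random block models, here for deterministic graphs with no assumption on rank, incoherence or $k$. The result extends to weighted irregular graphs with known degrees. For well-clustered regular graphs, $O(n\log(1/\varepsilon))$ edges preserve the clusters up to additive error $\varepsilon$, with no factor of $\log n$ or of the condition number.

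## 1 Introduction

Spectral clustering embeds a graph by the bottom $k$ eigenvectors of its normalized Laplacian and then groups the embedded points. On a large graph, even reading all the edges may be too expensive. The cheapest remedy is to keep a uniformly random subset of them.

He, Drineas and Khanna [9] studied when this remedy is safe. For well-clustered graphs they give a bound of $O(\kappa^2n\log n/\varepsilon^2)$ edges, where $\kappa=\lambda_n/\lambda_{k+1}$, and they ask for sharper sampling rates. Their approach treats the sample as a spectral sparsifier, so it cannot go below $n\log n$ edges. A sample of $O(n)$ edges from a regular graph has linearly many components, and its own bottom eigenvectors are useless. The sample may nevertheless contain the information that clustering needs. This leads to the following question.

*How much of the spectral embedding of an arbitrary graph can be recovered from a given number of uniformly sampled edges?*

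The answer is a single function $q(c,\mu)$, defined in Section 3. It depends on the average degree $c$ of the sample and on the eigenvalue $\lambda=1-\mu$.

**Theorem 1.1** (Informal restatement of Theorems 4.2 and 4.3). *Fix $c>1$ and $\varepsilon>0$. Let $G$ be a $d$-regular graph with $1-\lambda_k\ge\sqrt{(1+\varepsilon)/c}$, eigengap $\lambda_{k+1}-\lambda_k\ge\gamma$, and $d\ge\mathrm{poly}(\log n/\gamma)$. From $cn/2$ uniformly random edges one can compute a rank-$k$ projector $\widehat\Pi$ such that, with high probability,*
$$\|\widehat\Pi v_i\|^2\ \ge\ q(c,1-\lambda_i)-\varepsilon\qquad\text{for all } i\le k .$$
*For the nontrivial eigenvectors, no estimator can guarantee a larger function than $q$.*

The function $q(c,\mu)$ is positive exactly when $c\mu^2>1$. For large $c$ and small $\lambda$ it is at least $1-e^{-c/2}-O(\lambda/c)$. The theorem therefore gives both the point at which recovery begins and the error beyond that point. The number of samples does not depend on $k$ or on the eigengap. Some lower bound on $d$ is unavoidable: in a union of cliques of size $o(\log n)$, the sample misses entire cliques.

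**Technical Contributions.**

- *An exact guarantee for arbitrary graphs.* The upper bound holds in the semidefinite order, so it controls every principal angle. The same algorithm estimates the eigenvalues above the threshold to accuracy $d^{-\Omega(1)}$. The lower bound holds already for unweighted regular graphs.

- *Effective resistances inside the sample.* We predict an eigenvector at a vertex from its values at distant vertices, weighted by an electrical flow in the sample. The prediction error depends only on the eigenvalue. For Gaussian eigenvectors no predictor is better, which is why the two bounds meet.

- *Compression in place of the trace method.* The predictors define a matrix with very short rows. Compressed by this matrix, powers of the adjacency matrix can be estimated from a small held-out sample. This reaches the Kesten–Stigum threshold without counting closed non-backtracking walks.

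## 2 Related Work

**Clusterable Graphs and Sparsification.** Peng, Sun and Zanetti [22] showed that the bottom eigenspace of a well-clustered graph is close to the span of its cluster indicators. Macgregor and Sun [15] sharpened their analysis. Spectral sparsifiers [2, 24] preserve this structure, but their construction reads the whole graph. Sun and Zanetti [26] sample $O(n\log n/\lambda_{k+1})$ edges using only degrees, and [9] treats uniform sampling. These works output a graph and use its eigenvectors. We output the embedding directly.

**Sparse Random Graphs.** For two communities, the threshold $c\mu^2=1$ was established in [16, 17, 18], and the optimal accuracy in [19, 27]. Recovery above the threshold is known for general block models [3], for growing numbers of communities [4], and for graphons [1]. Dong and McKenzie [6] recently obtained it with the Bethe Hessian. Geometric kernels are studied in [7].

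The closest result is that of Stephan and Massoulié [25] on inhomogeneous random graphs. In our setting it requires $G$ to have rank $n^{o(1)}$, degree $n^{1-o(1)}$, and eigenvectors with entries at most $n^{-1/2+o(1)}$. For block models, their non-backtracking eigenvector has squared overlap $1-1/(c\mu^2)$ with the lifted signal. We drop the rank and delocalization assumptions, allow polylogarithmic degree, and obtain the worst-case optimal overlap. In a particular random model, an estimator tailored to that model can exceed $q$.

**Reconstruction on Trees.** Several ingredients of our proof are known.

- Weighting leaves by an electrical flow is due to Evans, Kenyon, Peres and Schulman [8], building on Lyons [13].
- Gaussian tree models are analyzed in [20]. Their precision matrix is a Bethe Hessian, at the parameter advocated in [5].
- The conductance recursion is studied in [14]. The test function in our continuity proof is modeled on the invariant densities of Lin [12] and Rousselin [23].
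- Held-out edges are used for validation in [10].
- Proving a lower bound by revealing the boundary of a ball follows [17].

## 3 Background

Let $G$ be a loopless graph on $[n]$ with symmetric weights $A_{uw}\in[0,1]$, degrees $d_u$, degree matrix $D$, and minimum degree $d>0$. Write
$$\mathcal A=D^{-1/2}AD^{-1/2},\qquad N=D^{-1}A .$$
The normalized Laplacian $I-\mathcal A$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Put $\mu_i=1-\lambda_i$ and $V_k=[v_1,\dots,v_k]$. Unmarked matrix norms are operator norms.

**Clusterability.** The conductance of a set is the weight leaving it divided by its volume, the sum of its degrees. Let $\rho_G(k)$ be the minimum, over partitions $C_1,\dots,C_k$, of the largest conductance of a part. The structure ratio is $\Upsilon(k)=\lambda_{k+1}/\rho_G(k)$. For an optimal partition, let $\chi_j=D^{1/2}\mathbf 1_{C_j}/\sqrt{\mathrm{vol}(C_j)}$. We always have $\lambda_k\le2\rho_G(k)$ [11].

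**Uniform Sampling.** A *sample of rate $c$* consists of $m=\lceil c\,\mathrm{vol}(G)/(2d)\rceil$ independent edges, each drawn with probability proportional to its weight. For unweighted graphs this is uniform sampling. For regular graphs $m=\lceil cn/2\rceil$.

**The Function $q$.** Fix a depth $\ell\ge1$. Let $\tau$ be a tree with root $o$ and depth at most $\ell$, and let $\partial\tau$ be its set of vertices at depth $\ell$. For $\mu\in[0,1]$, set $Q_x=1$ on $\partial\tau$ and define the other values by
$$\frac{Q_x}{1-Q_x}=\sum_{y\text{ child of }x}\frac{\mu^2Q_y}{1-\mu^2Q_y},\tag{1}$$
with the convention $1/0=\infty$. Put $Q_\mu(\tau)=Q_o$. Equivalently, $Q_\mu(\tau)=1/(1+R)$, where $R$ is the effective resistance from $o$ to $\partial\tau$ when edges at level $j$ have resistance $(1-\mu^2)\mu^{-2j}$.

Let $\mathcal T_\ell$ be a Galton–Watson tree with $\mathrm{Poisson}(c)$ offspring, cut at depth $\ell$. Define
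$$q_\ell(c,\mu)=\mathbb E\,Q_\mu(\mathcal T_\ell),\qquad q(c,\mu)=\lim_{\ell\to\infty}q_\ell(c,\mu).$$
The sequence $q_\ell$ is nonincreasing because (1) is monotone.

## 4 Results

The link between eigenvectors and clusters is the following known fact.

**Theorem 4.1** (Structure Theorem [22]). *For every $j\le k$, $\ \|(I-V_kV_k^T)\chi_j\|^2\le1/\Upsilon(k)$.*

It therefore suffices to recover $V_k$. We do so without assuming any cluster structure.

### 4.1 The Accuracy of Uniform Sampling

**Theorem 4.2** (Main result). *For every $c>1$ and $\varepsilon\in(0,1)$ there are a constant $K_0$ and an algorithm with the following property. Let $\gamma\in(0,\frac12]$, and suppose that*
$$d\ge(\log n/\gamma)^{K_0},\qquad \mu_k\ge\sqrt{(1+\varepsilon)/c}.$$
*Given $k$, $\gamma$, the degrees, and a sample of rate $c$, the algorithm returns numbers $\hat\lambda_1,\dots,\hat\lambda_k$ and a basis for a $k$-dimensional subspace, with orthogonal projector $\widehat\Pi$. With probability at least $1-1/n$:*

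1. *$|\hat\lambda_i-\lambda_i|\le\gamma$ for all $i\le k$.*
2. *If $\lambda_{k+1}-\lambda_k\ge\gamma$, then*
$$V_k^T\,\widehat\Pi\,V_k\ \succeq\ \mathrm{diag}\big(q(c,\mu_1),\dots,q(c,\mu_k)\big)-\varepsilon I .$$
3. *The algorithm uses at most $mk^2(\log n/\gamma)^{K_0}$ arithmetic operations.*

**Theorem 4.3** (Matching lower bound). *Fix $c>0$, $\mu\in(0,1)$, $k\ge2$ and $\varepsilon>0$. There are arbitrarily large unweighted regular graphs with*
$$d=\Omega(n),\qquad|\mu_i-\mu|\le\varepsilon\ \ (2\le i\le k),\qquad\mu_{k+1}\le\mu^2+\varepsilon,$$
*for which the following holds. If the vertices are relabeled uniformly at random, then every rank-$k$ orthogonal projector $\widehat\Pi$ computed from a sample of rate $c$ satisfies*
$$\mathbb E\|\widehat\Pi v_i\|^2\le q(c,\mu)+\varepsilon\qquad(2\le i\le k).$$

Thus the best possible guarantee on the squared sine of the largest principal angle is $1-q(c,\mu_k)$. The next lemma describes this curve.

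**Lemma 4.4** (Properties of $q$).

*(a) If $c\mu^2\le1$, then $q(c,\mu)=0$. Otherwise $q(c,\mu)\ge1-1/(c\mu^2)$.*

*(b) If $c\ge6$ and $\mu\ge3/4$, then $1-q(c,\mu)\le e^{-c/2}+64(1-\mu)/c$.*

*(c) The function $q$ is nondecreasing in each variable and continuous on $(0,\infty)\times[0,1]$.*

Part (b) gives the consequence for the setting of [9].

**Corollary 4.5** (Well-clustered graphs). *Let $\varepsilon\in(0,1)$ and $c=512+2\log(4/\varepsilon)$. Suppose $\Upsilon(k)\ge16$ and $d\ge(4\log n/\lambda_{k+1})^{K_0}$, where $K_0$ depends only on $\varepsilon$. From the degrees and a sample of rate $c$ one can compute a rank-$k$ projector such that, with probability at least $1-1/n$,*
$$\|(I-\widehat\Pi)\chi_j\|^2\le\frac3{\Upsilon(k)}+\varepsilon\qquad\text{for every } j\le k .$$

*Proof idea for Theorem 4.2:* We spend most of the sample on a matrix $Z$ that has very short rows and satisfies $v_i^TZv_i\ge q(c,\mu_i)-O(\varepsilon)$. The span of $ZV_k$ is then accurate enough, but we do not know $V_k$. Because the rows of $Z$ are short, the rest of the sample determines the matrices $Z\mathcal A^jZ$ almost exactly. A Rayleigh–Ritz computation extracts the span of $ZV_k$ from them. Full proofs are in Appendix A.

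### 4.2 Predicting Eigenvectors by Electrical Flows

**Lemma 4.6** (Flow predictor). *Let $0<t<1$. For every tree $\tau$ of depth at most $\ell$ there are weights $a^t_\tau:\partial\tau\to\mathbb R$, computable in linear time, with the following properties.*

*(a) $\sum_wa_\tau^t(w)^2\le t^{2\ell}/(1-t^2)$.*

*(b) Let $t\le\mu\le1$, and let $(X_x)_{x\in\tau}$ be vectors in a Hilbert space with $\langle X_x,X_y\rangle=\mu^{\mathrm{dist}(x,y)}$. Then*
$$\Big\|X_o-\mu^{-\ell}\sum_{w\in\partial\tau}a^t_\tau(w)X_w\Big\|^2\le1-Q_t(\tau).$$
*If $\mu=t$, the squared distance from $X_o$ to $\mathrm{span}\{X_w:w\in\partial\tau\}$ equals $1-Q_t(\tau)$.*

For the rest of this section we assume $d\le d_u\le2d$ for all $u$. Section A.1 reduces the general case to this one. The letter $K$ denotes constants that depend only on $c$ and $\varepsilon$ and may change from line to line.

A *batch of rate $a\le c$* is a random multigraph $H$ in which each pair $\{u,w\}$ independently has $\mathrm{Poisson}(aA_{uw}/d)$ copies. Each copy independently produces an arc $u\to w$ with probability $d/d_u$, and an arc $w\to u$ with probability $d/d_w$. The number of arcs $u\to w$ is then $\mathrm{Poisson}(aN_{uw})$.

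Let $\tau_u$ be the breadth-first search tree from $u$ along arcs, to a given depth $r$, with ties broken in a fixed order. Call a tree *small* if it has at most $d^{1/3}$ vertices.

We compare $\tau_u$ with an ideal labeled tree $\tau_u^*$, also cut at depth $r$. Its root has label $u$, and its nodes have $\mathrm{Poisson}(a)$ children. The children of a node labeled $x$ draw their labels independently from row $x$ of $N$.

**Lemma 4.7** (Search trees). *For every small tree $\tau$ of depth at most $r$, with distinct labels and root $u$,*
$$\mathbb P(\tau_u^*=\tau)\le\mathbb P(\tau_u=\tau)\le e^{cd^{-1/3}}\,\mathbb P(\tau^*_u=\tau).$$
*If $b$ is the size of $\tau_u^*$, or of the ball of radius $r$ around $u$ in $H$, then $\mathbb E\exp\big(b/(1+4c)^r\big)\le e$.*

We now fix the constants
$$\nu=\sqrt{(1+\varepsilon/2)/c},\qquad q_*=q(c,\nu)>0,\qquad\eta=\min(\varepsilon,q_*)/10 .$$
By Lemma 4.4(c) we can choose $h<\nu/4$, with $1/h$ a positive integer, such that
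$$q(c-2h,\mu-2h)\ge q(c,\mu)-\eta\qquad\text{for all }\mu\in[\nu,1].\tag{2}$$

Take a batch of rate $c-2h$ and its search trees of depth $\ell$. For $t\in\{h,2h,\dots,1-h\}$, set
$$T_t(u,w)=\sqrt{d_u/d_w}\,(t+h)^{-\ell}a^t_{\tau_u}(w)\qquad\text{if $\tau_u$ is small and }w\in\partial\tau_u,$$
and $T_t(u,w)=0$ otherwise. Define
$$Z=I-\Big(I+\eta^{-1}\sum_tT_tT_t^T\Big)^{-1}.$$

### 4.3 Matrix Efron–Stein Proof of the Subspace Approximation

The remaining estimates rest on one concentration lemma.

**Lemma 4.8** (Local matrices concentrate). *Consider a batch and its search trees of depth $r\ge1$. Let $Y=\sum_uY_u$, where the $n\times n$ matrix $Y_u$ is a function of $\tau_u$, is supported on $\tau_u\times\tau_u$, and has $\|Y_u\|\le|\tau_u|$. Let $F$ be a fixed matrix with $n$ rows, at most $n$ columns, $\|F\|\le1$, and all row norms at most $\delta$. With probability at least $1-n^{-2}$,*
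$$\|F^T(Y-\mathbb EY)F\|\le K^r\delta\log^4n .$$

We apply it first with $F=U$, the matrix whose columns are all the $v_i$ with $\mu_i\ge\nu$.

**Lemma 4.9** ($Z$ retains the eigenvectors). *We have $0\preceq Z\preceq I$, and every row of $Z$ has norm at most $Ke^{-h\ell}$. If $d^{1/3}\ge K^\ell\log^4n$, then with probability at least $1-Kn^{-2}$,*
$$U^TZU\succeq\mathrm{diag}\big(q(c,\mu_i)\big)-3\eta I\succeq\tfrac12q_*I .$$

We apply it again with $F=Z$. Take an independent second batch of rate $h$. Put $P_0=I$. For $j\ge1$, use the search trees of depth $j$ in this batch to define
$$P_j(u,w)=\sqrt{d_u/d_w}\;h^{-j}\,\mathbf 1\{\tau_u\text{ is small and }w\in\partial\tau_u\}.$$

**Lemma 4.10** (Compressed powers). *For each $j\ge1$, with probability at least $1-n^{-2}$,*
$$\|Z(P_j-\mathcal A^j)Z\|\le K^j\big(e^{-h\ell}\log^4n+d^{-1/6}\big).$$

The algorithm works with $S=(I+\mathcal A)/2$. Its parameters $\ell$, $L$ and $\omega$ are chosen in Section A.1.

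**Algorithm.**

1. Build $Z$ from the first batch and $P_0,\dots,P_{2L+1}$ from the second.
2. Let $M_j$ be the symmetric part of $2^{-j}\sum_{i=0}^j\binom ji ZP_iZ$. This estimates $ZS^jZ$.
3. Put $B=(M_{2L}+2\omega I)^{-1/2}$ and $\widehat S=BM_{2L+1}B$. Compute the top $k$ eigenvalues $\hat s_i$ of $\widehat S$ and the matrix $\Phi$ of their eigenvectors.
4. Return $\hat\lambda_i=2(1-\hat s_i)$ and the column span of $M_LB\Phi$, padded to dimension $k$ if necessary.

## 5 Conclusion and Future Work

We determined the worst-case accuracy with which a linear number of uniform edge samples reveals the spectral embedding. It is the accuracy of Gaussian prediction on a Poisson tree. An efficient algorithm attains it on every graph of sufficiently large minimum degree.

The results are asymptotic, and we report no experiments. The exponent $K_0$ is not optimized, and it would be interesting to know whether $d\ge K\log n$ suffices when the eigengap is constant. For irregular graphs the algorithm uses the degrees, and the optimal accuracy without them is open. It is also open whether the eigenvectors of a suitably pruned Bethe Hessian attain $q$ on arbitrary graphs.

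## A Proofs

### A.1 Proof of Theorem 4.2

Since $d\le n$, taking $K_0$ large lets us assume that $n$ is large and that $\gamma\ge1/n$.

**Reduction to comparable degrees.** Split each vertex $u$ into $n_u=\lfloor d_u/d\rfloor$ copies. Join each copy of $u$ to each copy of $w$ with weight $A_{uw}/(n_un_w)$. The new graph has the same volume and minimum degree, all degrees in $[d,2d)$, and between $n$ and $\min(n^2,2m)$ vertices. Assigning the endpoints of each sampled edge to uniformly random copies gives a sample of rate $c$ from it.

Let $J$ be the isometry that gives each copy of $u$ the value $x(u)/\sqrt{n_u}$. The new normalized adjacency matrix is $J\mathcal AJ^T$, so the only new Laplacian eigenvalues equal $1$. After replacing $\gamma$ by $\min(\gamma,c^{-1/2})$, the gap hypothesis is preserved. A subspace $\mathcal U$ for the new graph gives the subspace $J^T\mathcal U$ for the old one, and $\mathrm{dist}(v,J^T\mathcal U)\le\mathrm{dist}(Jv,\mathcal U)$. We may therefore assume $d_u\le2d$.

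To form the two batches, take disjoint parts of the sample whose sizes are independent Poisson variables, with means $(c-2h)\mathrm{vol}(G)/(2d)$ and $h\,\mathrm{vol}(G)/(2d)$. The sample is large enough except with probability $e^{-\Omega(n)}$.

**Parameters.** The eigenvalues of $S$ are $s_i=1-\lambda_i/2\in[0,1]$. Put
$$s_-=\frac{1+\nu}2,\qquad s_+=\frac{1+\sqrt{(1+\varepsilon)/c}}2,\qquad\beta=\frac{\eta\gamma}{10}.$$
Then $s_-<s_+\le s_k$. Let $L$ be the least integer with $(4/q_*)(s_-/s_+)^L\le\beta$, and let $\omega=s_-^{2L}$. Thus $L=O(\log(1/\gamma))$ and $\beta\omega\ge\gamma^{O(1)}$.

Choose $\ell=O(\log(\log n/\gamma))$ so that the first term in Lemma 4.10 is at most $\beta\omega/2$ for all $j\le2L+1$. Then choose $K_0$ so that the second term is also at most $\beta\omega/2$ and Lemma 4.9 applies. With probability $1-O(L/n^2)$, the conclusion of Lemma 4.9 holds and
$$\|M_j-ZS^jZ\|\le\beta\omega\qquad(j\le2L+1).\tag{3}$$
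We work on this event.

**An approximate isometry.** Let $R=S^LZ$ and $Y=RB$. By (3),
$$R^TR+\omega I\preceq B^{-2}\preceq R^TR+3\omega I .$$
Hence $\|B\|^2\le1/\omega$, and
$$\|Y\|\le1,\qquad\|\widehat S-Y^TSY\|\le\beta,\qquad\|M_LB-ZY\|\le\beta .\tag{4}$$
Also
$$I-YY^T\preceq I-R(R^TR+3\omega I)^{-1}R^T=\big(I+RR^T/(3\omega)\big)^{-1}.$$
By Theorem B.2, for all $v$ and $x$,
$$v^T(I-YY^T)v\le\|v-Rx\|^2+3\omega\|x\|^2 .$$

Let $v$ be a unit vector in the span of $V_k$. Write $v=S^Lv'$ with $v'$ in the same span, so that $\|v'\|\le s_+^{-L}$. Take $x=U(U^TZU)^{-1}U^Tv'$. Then $UU^TZx=v'$, and Lemma 4.9 gives $\|x\|\le2s_+^{-L}/q_*$. It follows that
$$\|Rx-v\|=\|S^L(I-UU^T)Zx\|\le s_-^L\|x\| .$$
Therefore
$$\|(I-YY^T)v\|^2\le v^T(I-YY^T)v\le4s_-^{2L}\|x\|^2\le\beta^2 .\tag{5}$$

**Eigenvalues.** Since $\|Y\|\le1$ and $S\succeq0$, the $j$-th largest eigenvalue of $Y^TSY$ is at most $s_j$, for every $j$. For $j\le k$ we have $Y^TSY\succeq s_jY^TV_jV_j^TY$, so by (5) that eigenvalue is at least $s_j(1-\beta^2)$. With (4), this gives $|\hat\lambda_j-\lambda_j|\le4\beta\le\gamma/25$.

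**Eigenvectors.** Suppose $\lambda_{k+1}-\lambda_k\ge\gamma$, and let $\Sigma=\mathrm{diag}(s_1,\dots,s_k)$. By (4) and (5), the matrix
$$\widehat SY^TV_k-Y^TV_k\Sigma=(\widehat S-Y^TSY)Y^TV_k-Y^TS(I-YY^T)V_k$$
has norm at most $2\beta$. The eigenvalues of $\widehat S$ after the first $k$ are at most $s_{k+1}+\beta\le s_k-\gamma/4$. Theorem B.3 gives
$$\|(I-\Phi\Phi^T)Y^TV_k\|\le8\beta/\gamma .$$

For a unit vector $v$ in the span of $V_k$, the vector $\hat v=M_LB\Phi\Phi^TY^Tv$ lies in the output subspace. We have
$$\hat v-Zv=(M_LB-ZY)\Phi\Phi^TY^Tv-ZY(I-\Phi\Phi^T)Y^Tv-Z(I-YY^T)v,$$
so $\|\hat v-Zv\|\le2\beta+8\beta/\gamma\le\eta$. Since $(I-Z)^2\preceq I-Z$,
$$v^T(I-\widehat\Pi)v\le\big(\|(I-Z)v\|+\eta\big)^2\le v^T(I-Z)v+3\eta .$$
Lemma 4.9 now yields $V_k^T\widehat\Pi V_k\succeq\mathrm{diag}(q(c,\mu_i))-6\eta I$, and $6\eta\le0.6\,\varepsilon$.

**Running time.** Let $\Lambda$ denote quantities of size $(\log n/\gamma)^{O(1)}$. By Lemma 4.7, with probability $1-n^{-2}$ all balls of radius $\max(\ell,2L+1)$ in both batches have size at most $\Lambda$. The matrices $T_t$ and $P_j$ then have norm at most $\Lambda$ and at most $\Lambda$ nonzero entries per row and column. They are built in time $m\Lambda$.

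The matrices $I-Z$ and $B$ are the inverse and the inverse square root of positive definite matrices with condition number at most $\Lambda$. They can be applied to any inverse-polynomial accuracy using polynomials of degree $\Lambda$. Subspace iteration on $I+\widehat S$ from a random start needs $\Lambda$ block products and orthogonalizations. It finds the $\hat s_i$ to within $\gamma/10$ and, under the gap hypothesis, the span of $\Phi$ to inverse-polynomial accuracy. The slack in the bounds above absorbs these errors. The total cost is $mk^2\Lambda$. ∎

### A.2 Proof of Theorem 4.3

We may assume that $\varepsilon$ is small. Each $q_\ell$ is continuous, so we can choose $\ell$ and $c'>c$ with $q_\ell(c',\mu)<q(c,\mu)+\varepsilon/2$. In this proof $\mathcal T_\ell$ has $\mathrm{Poisson}(c')$ offspring.

A *kernel* is a symmetric nonnegative function $W(x,y)$ on a probability space, with marginals equal to $1$. A regular graph defines a kernel, namely its transition density with respect to the uniform measure. Let $(\sigma_x)_{x\in\tau}$ be the stationary Markov chain with kernel $W$, indexed by a tree $\tau$. Put
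$$\mathcal I(W,f,\tau)=\big\|\mathbb E[f(\sigma_o)\mid\sigma_{\partial\tau}]\big\|_2^2 .$$
We use two stability properties. First, $\sqrt{\mathcal I}$ is $1$-Lipschitz in $f\in L^2$. Second, for bounded $f$,
$$\mathcal I=\sup_{|g|\le\|f\|_\infty}\mathbb E\big[2f(\sigma_o)g(\sigma_{\partial\tau})-g(\sigma_{\partial\tau})^2\big],$$
so $\mathcal I$ is Lipschitz in the law of $(f(\sigma_o),\sigma_{\partial\tau})$ under total variation.

**Step 1: The Gaussian kernel.** On $\mathbb R^{k-1}$ with the standard Gaussian measure, let $W$ be the kernel of a $\mu$-correlated Gaussian pair. It is square integrable. Its eigenvalues are $1$, then $\mu$ on the $(k-1)$-dimensional space of linear functions, and then values in $[0,\mu^2]$.

Let $f$ be linear with unit norm. The coordinates orthogonal to $f$ evolve independently of it, and Gaussian conditional expectations are linear. Lemma 4.6 therefore gives $\mathcal I(W,f,\tau)=Q_\mu(\tau)$.

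Call a kernel $W'$ *hard* if its eigenvalues strictly satisfy the inequalities of the theorem, and its unit eigenfunctions $f_2,\dots,f_k$ satisfy
$$\mathbb E\,\mathcal I(W',f_i,\mathcal T_\ell)<q(c,\mu)+\varepsilon/2 .\tag{6}$$
Thus $W$ is hard. The next two steps approximate it by a hard regular graph.

**Step 2: Finitely many blocks.** Average $W$ over finer and finer partitions into $M$ sets of equal measure. Then perturb the values to rationals, keeping symmetry and marginals. This gives step kernels $W'\to W$ in $L^2$.

The eigenvalues converge. Every unit vector in the span of the eigenfunctions $2,\dots,k$ of $W'$ is within $o(1)$ of a unit linear function. Replacing one edge at a time shows that the chains on a fixed tree $\tau$ differ by at most $|\tau|\,\|W'-W\|_1$ in total variation. Truncating the linear functions and using the two stability properties gives $\mathcal I\to Q_\mu(\tau)$, uniformly over those unit vectors. Since $\mathcal I\le1$, a fine enough $W'$ is hard, and (6) holds with uniform slack on that span. Fix such a $W'$.

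**Step 3: Removing the weights.** Write $W'(a,b)\propto z_{ab}$ with integers $0\le z_{ab}\le z$. Take a prime $p\equiv1\pmod{2z}$. The nonzero $z$-th powers have $z$ cosets in $\mathbb F_p^*$, each closed under negation. Define $G_0$ on $[M]\times\mathbb F_p$ by joining $(a,x)$ and $(b,y)$ when $x-y$ lies in one of the first $z_{ab}$ cosets. This graph is simple and regular.

By the Gauss sum bound, the Cayley graph of each coset has nontrivial eigenvalues at most $\sqrt p$ in absolute value. As $p\to\infty$, the kernel $W_0$ of $G_0$ therefore stays bounded and differs from $W'$, viewed on $[M]\times\mathbb F_p$, by $o(1)$ in operator norm. So the eigenvalues and the relevant eigenspace converge again.

Consider the density of the pair (block of $\sigma_o$, $\sigma_{\partial\tau}$) under $W_0$ and under $W'$. The squared $L^2$ distance between these densities expands into integrals over the simple graph formed by gluing two copies of $\tau$ along $\partial\tau$. Replacing $W_0$ by $W'$ on one edge changes such an integral by $o(1)$. Indeed, once the other vertices are fixed, the remaining factors form a product of bounded functions of the two endpoints. Hence the two laws are within $o(1)$ in total variation. By stability, $G_0$ is hard for large $p$. Fix such a $G_0$, with $n_0$ vertices, and let $f=f_i$.

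**Step 4: The posterior.** Let $n$ be a large multiple of $n_0$. Let $\sigma:[n]\to V(G_0)$ be uniform among maps with fibers of equal size, and join $u$ and $w$ in $G$ when $\sigma_u\sim\sigma_w$. This is a random relabeling of a fixed regular graph with $d=\Omega(n)$. Its normalized adjacency matrix has the same nonzero eigenvalues as that of $G_0$, and $v_i(u)=f(\sigma_u)/\sqrt n$.

Give the estimator a batch $H$ of rate $c'$, from which it can extract a sample of rate $c$ with probability $1-o(1)$. The number of edges of $G$ does not depend on $\sigma$. Hence the posterior of $\sigma$ is uniform over homomorphisms $H\to G_0$ with equal fibers.

Fix $u\ne w$. With probability $1-o(1)$, the balls of radius $\ell$ around $u$ and $w$ are disjoint trees of size at most $\log n$. By Lemma 4.7, the labeled ball around $u$ converges in law to the chain on $\mathcal T_\ell$. By Chebyshev's inequality, with probability $1-o(1)$ each fiber contains $(1+o(1))e^{-c'}n/n_0$ isolated vertices of $H$.

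If the ball around $u$ is a tree, let $g_u$ be the conditional expectation in the definition of $\mathcal I$, evaluated at the true boundary labels. Otherwise let $g_u=0$. Put $\xi_u=f(\sigma_u)-g_u$.

Let $O$ consist of the vertices at distance less than $\ell$ from $u$, and let $O'$ consist of the isolated vertices other than $u$ and $w$. Condition on $H$ and on $\sigma$ outside $O\cup O'$. On the events above, this determines $\xi_w$, $g_u$, and the number $n_y=(1+o(1))e^{-c'}n/n_0$ of vertices of $O\cup O'$ with each label $y$.

Consider a labeling of $O$ that respects the edges and uses each label $y$ exactly $r_y$ times. Counting its extensions to $O'$ shows that its conditional probability is proportional to $\prod_yn_y!/(n_y-r_y)!$. Since $|O|$ is bounded in probability, these weights agree up to a factor $1+o(1)$. The uniform law on such labelings is exactly the conditional law of the tree chain given its boundary. So the conditional mean of $\xi_u$ tends to $0$ in probability, and hence so does $\mathbb E[\xi_u\xi_w\mid H]$.

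The matrix $\Psi=\mathbb E[\xi\xi^T\mid H]$ has bounded entries, so by symmetry $\mathbb E\|\Psi\|_F=o(n)$. Thus
$$\mathbb E\|\widehat\Pi\xi\|^2=\mathbb E\,\mathrm{tr}(\widehat\Pi\Psi)\le\sqrt k\,\mathbb E\|\Psi\|_F=o(n).$$
Finally $v_i=(g+\xi)/\sqrt n$, so by (6),
$$\mathbb E\|\widehat\Pi v_i\|^2\le\mathbb E\,g_u^2+o(1)\le q(c,\mu)+\varepsilon/2+o(1).\qquad∎$$

### A.3 Proof of Lemma 4.4

On the infinite Galton–Watson tree, $Q_\mu(\mathcal T_\ell)$ decreases to a limit $Q$ that satisfies (1) and has mean $q(c,\mu)$. The recursion is monotone in $\mu$ and under adding branches, so $q$ is nondecreasing in both variables.

Put $C=Q/(1-Q)$, $a=1-\mu^2$ and $g(x)=\mu^2x/(1+ax)$. Then (1) reads
$$C=\sum_ig(C_i),$$
where the sum runs over a $\mathrm{Poisson}(c)$ number of independent copies of $C$. For $\mu<1$ the function $g$ is bounded, so $\mathbb EC<\infty$.

**Part (a).** The case $\mu=0$ is trivial. Let $0<\mu<1$. Unless $C=0$ almost surely, $\mathbb EC=c\,\mathbb Eg(C)<c\mu^2\,\mathbb EC$. So $q=0$ when $c\mu^2\le1$. For $\mu=1$, $q$ is the survival probability, which vanishes when $c\le1$.

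Now let $c\mu^2>1$ and $\mu<1$. Given the tree, let $(X_x)$ be centered Gaussians with covariance $\mu^{\mathrm{dist}(x,y)}$, and let $X$ be their sum over $\partial\mathcal T_\ell$. The expected number of ordered pairs in $\partial\mathcal T_\ell$ at distance $2j$ is $c^{\ell+j}$. By Lemma 4.6, no multiple of $X$ predicts $X_o$ with mean squared error below $1-q_\ell$. Hence
$$q_\ell\ge\frac{(\mathbb EX_oX)^2}{\mathbb EX^2}=\frac{(c\mu)^{2\ell}}{\sum_{j=0}^\ell c^{\ell+j}\mu^{2j}}\ge1-\frac1{c\mu^2}.$$
Here and in (b), the case $\mu=1$ follows by monotonicity.

**Part (b).** Call a vertex *good* if its value is at least $\mu^2$. A good child contributes at least $g_0=\mu^4/(1-\mu^4)$ to (1). Since $\mu^2\ge1/2$, we have $3g_0\ge\mu^2/(1-\mu^2)$, so three good children make a good parent.

Because $\mathbb P(\mathrm{Poisson}(3)\ge3)>1/2$, induction on $\ell$ shows that the root is good with probability at least $1/2$. This persists in the limit. The number of good children therefore dominates a $\mathrm{Poisson}(c/2)$ variable $J$, and
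$$1-q=\mathbb E\frac1{1+C}\le\mathbb P(J=0)+\frac2{g_0}\,\mathbb E\frac1{J+1}\le e^{-c/2}+\frac4{cg_0}\le e^{-c/2}+\frac{64(1-\mu)}c .$$

**Part (c).** As a decreasing limit of continuous functions, $q$ is upper semicontinuous. In particular it is continuous where it vanishes. By monotonicity, it remains to show $q(c_j,t_j)\to q(c,\mu)$ when $c\mu^2>1$ and $c_j\uparrow c$, $t_j\uparrow\mu$ strictly.

Give the edges of the tree independent uniform marks in $[0,1]$, and realize rate $c_j$ by keeping the edges with marks at most $c_j/c$. The corresponding values increase to a limit $C'\le C$. It satisfies $C'=\sum_ig(C_i')$, where the pairs $(C_i,C_i')$ are independent copies of $(C,C')$. By (a), $\mathbb P(C'>0)>0$. We show that $C'=C$ almost surely.

Suppose $\mu=1$. For every $s>0$, the number $\psi=\mathbb Ee^{-sC'}<1$ solves $\psi=e^{-c(1-\psi)}$, so it is the extinction probability. Letting $s\to0$ shows that $\mathbb P(C'=\infty)$ is the survival probability. Hence $C'=C$.

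Suppose $\mu<1$. Define the bounded positive function
$$\varphi(x)=\mathbb E\frac{g(C)}{1+x+g(C)}=\mathbb E\frac{\mu^2C}{1+x+C+axC}.$$
By Theorem B.4, $c\,\mathbb E\varphi(y+C)=\mathbb E[C/(1+y+C)]$ for every $y\ge0$. Taking $y=g(x)$ gives
$$\frac{c\mu^2}{1+ax}\,\mathbb E\varphi\big(g(x)+C\big)=\varphi(x).\tag{7}$$
The difference $\Delta=C-C'$ satisfies
$$\Delta=\sum_i\frac{\mu^2\Delta_i}{(1+aC_i)(1+aC'_i)} .$$
Multiply by $\varphi(C)$, take expectations, and apply Theorem B.4 and then (7). The result is
$$\mathbb E[\varphi(C)\Delta]=\mathbb E\Big[\frac{\varphi(C)\Delta}{1+aC'}\Big].$$
Hence $\Delta C'=0$ almost surely. If $\mathbb P(\Delta>0)>0$, then with positive probability the root has one child with $\Delta_i>0$ and another with $C'_j>0$. This makes $\Delta C'>0$, a contradiction. So $\Delta=0$. ∎

### A.4 Proof of Corollary 4.5

Write $\Upsilon=\Upsilon(k)$. We have $\lambda_k\le2\lambda_{k+1}/\Upsilon$, so $\lambda_k\le\lambda_{k+1}/8$ and $\lambda_k\le4/\Upsilon\le1/4$. Apply Theorem 4.2 with accuracy $\varepsilon/4$ and $\gamma=\lambda_{k+1}/4$. By Lemma 4.4,
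$$\|(I-\widehat\Pi)V_k\|^2\le e^{-c/2}+\frac{64\lambda_k}c+\frac\varepsilon4\le\frac1{2\Upsilon}+\frac\varepsilon2 .$$
By Theorem 4.1,
$$\|(I-\widehat\Pi)\chi_j\|^2\le2\|(I-V_kV_k^T)\chi_j\|^2+2\|(I-\widehat\Pi)V_k\|^2\le\frac3\Upsilon+\varepsilon.\qquad∎$$

### A.5 Proof of Lemma 4.6

If $\partial\tau$ is empty, then $Q_t(\tau)=0$ and there is nothing to prove. Otherwise, a *unit flow* is a real function $\theta$ on $\tau$ with $\theta(o)=1$ whose value at each $x\notin\partial\tau$ is the sum of its values at the children of $x$. Writing $|x|$ for depth, its energy is
$$\mathcal E_\mu(\theta)=(1-\mu^2)\sum_{x\ne o}\theta(x)^2\mu^{-2|x|}.$$
This is nonincreasing in $\mu$.

The vector $\xi_x=X_x-\mu X_{\mathrm{parent}(x)}$ has squared norm $1-\mu^2$. It is orthogonal to $X_y$ whenever $y$ is outside the subtree of $x$. So $X_o$ and the $\xi_x$ are mutually orthogonal. Telescoping along paths gives
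$$\mu^{-\ell}\sum_{w\in\partial\tau}\theta(w)X_w=X_o+\sum_{x\ne o}\theta(x)\mu^{-|x|}\xi_x .$$
Therefore, for every real $\alpha$,
$$\Big\|X_o-\alpha\mu^{-\ell}\sum_w\theta(w)X_w\Big\|^2=(1-\alpha)^2+\alpha^2\mathcal E_\mu(\theta).\tag{8}$$

Let $R_x$ be the least $t$-energy of a unit flow in the subtree rooted at $x$, with $R_x=\infty$ if there is none. Then $R_x=0$ on $\partial\tau$. Optimizing the split among the children gives $1/R_x=\sum_yt^2/(1-t^2+R_y)$. Thus $1/(1+R_x)$ satisfies (1) with parameter $t$, and $Q_t(\tau)=1/(1+R_o)$.

Let $\theta$ be the optimal flow, which this recursion computes in linear time. Put $\alpha=1/(1+R_o)$ and $a^t_\tau=\alpha\theta$. The last level of the energy gives
$$(1-t^2)t^{-2\ell}\sum_wa_\tau^t(w)^2\le\alpha^2R_o\le1,$$
which is (a). For $\mu\ge t$, the right side of (8) is at most $(1-\alpha)^2+\alpha^2R_o=1-Q_t(\tau)$.

Finally let $\mu=t$. A combination of the $X_w$ whose coefficients sum to zero is orthogonal to $X_o$, so its squared error is at least $1$. Every other combination has the form in (8), and the minimum of (8) is $R_o/(1+R_o)$. ∎

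### A.6 Proof of Lemma 4.7

When the search processes $x$, it examines only arcs from $x$ to undiscovered vertices. Each unordered pair is therefore examined at most once. So $\mathbb P(\tau_u=\tau)$ is a product over the vertices $x$ of depth less than $r$. Each child $y$ of $x$ contributes $1-e^{-aN_{xy}}$, and every other vertex $y$ undiscovered at that time contributes $e^{-aN_{xy}}$.

In $\mathbb P(\tau_u^*=\tau)$, the factor for $x$ is $e^{-a}\prod_{y\text{ child of }x}aN_{xy}$. The lower bound follows from $1-e^{-z}\ge ze^{-z}$ and $\sum_yN_{xy}=1$. For the upper bound, use $1-e^{-z}\le z$ and $\sum_{y\notin\tau}N_{xy}\ge1-|\tau|/d$. The ratio of the two probabilities is then at most $e^{a|\tau|^2/d}\le e^{cd^{-1/3}}$.

For the size bound, let $b_j$ be the size of layer $j$. Given the earlier layers, $b_{j+1}$ is dominated by $\mathrm{Poisson}(2cb_j)$. Hence, for $0\le s\le1$,
$$\mathbb E[e^{sb_{j+1}}\mid\text{earlier layers}]\le e^{4csb_j}.$$
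Start with coefficient $(1+4c)^{-r}$ on every layer and integrate out the layers from last to first. The coefficient of the current layer grows by a factor of at most $1+4c$ at each step, so it never exceeds $1$. Since $b_0=1$, the result is at most $e$. ∎

### A.7 Proof of Lemma 4.8

By treating $(Y_u+Y_u^T)/2$ and $(Y_u-Y_u^T)/(2\mathrm i)$ separately, we may assume that each $Y_u$ is Hermitian. We apply Theorem B.1 to $X=F^T(Y-\mathbb EY)F$. The independent variables are the states of the pairs $e$, that is, their copies and arcs.

Let $b$ be the largest size of a ball of radius $2r$ in $H$. Let $O_e$ be the set of vertices within distance $2r$ of an endpoint of $e$, and let $I_e$ be the coordinate projector onto $O_e$. Then $|O_e|\le2b$. The distance from a vertex to the set of endpoints of $e$ does not depend on the state of $e$.

Resample $e$, and let $\Delta_e$ be the resulting change in $Y$. A tree $\tau_u$ changes only if $u$ is within distance $r$ of an endpoint of $e$, and then both versions of the tree lie in $O_e$. So $\Delta_e=I_e\Delta_eI_e$ and $\|\Delta_e\|\le2|O_e|^2\le8b^2$. Since $\|I_eF\|^2\le2b\delta^2$,
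$$(F^T\Delta_eF)^2\preceq2b\delta^2\,F^T\Delta_e^2F\preceq128\,b^5\delta^2\,F^TI_eF .$$

Resampling changes the state of $e$ with conditional probability $\pi_e\le\mathbf 1\{e\in H\}+cA_e/d$. The sum of $\pi_e$ over the pairs containing a given vertex is at most $b+2c$. A vertex lies in $O_e$ only if $e$ meets its ball of radius $2r$. Hence $\sum_e\pi_eI_e\preceq b(b+2c)I$, and the variance proxy satisfies
$$\|\mathcal V\|\le64(1+2c)\,b^7\delta^2 .$$

By Lemma 4.7, $\mathbb Eb^{7p}\le en\,(7p)!\,(1+4c)^{14rp}$. Take $p=\lceil2\log n\rceil$. Theorem B.1 gives
$$(\mathbb E\|X\|^{2p})^{1/(2p)}\le2\sqrt p\,\big(n\,\mathbb E\|\mathcal V\|^p\big)^{1/(2p)}\le K^r\delta\log^4n .$$
By Markov's inequality, $\|X\|$ exceeds $e$ times this bound with probability at most $n^{-4}$. ∎

### A.8 Proof of Lemma 4.9

By Lemma 4.6(a), each row of $T_t$ has squared norm at most
$$\frac2{1-t^2}\Big(\frac t{t+h}\Big)^{2\ell}\le\frac2h\,e^{-2h\ell}.$$
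The definition of $Z$ gives $0\preceq Z\preceq I$ and $Z^2\preceq Z\preceq\eta^{-1}\sum_tT_tT_t^T$. Comparing diagonal entries bounds the rows of $Z$.

For each column $v_i$ of $U$, let $t_i$ be the largest grid point with $t_i+h\le\mu_i$. Then $t_i>\mu_i-2h$. Let $\Gamma_t$ be the diagonal matrix with entries $\mathbf 1\{t_i=t\}\big((t+h)/\mu_i\big)^\ell$, and set
$$\Xi=U-\sum_tT_tU\Gamma_t .$$
Apply Theorem B.2 to the matrix $[T_h,\dots,T_{1-h}]$. Since $\sum_t\Gamma_t^2\preceq I$, we obtain
$$U^T(I-Z)U\preceq\Xi^T\Xi+\eta I .\tag{9}$$

**The mean of $\Xi^T\Xi$.** Fix a unit vector $z$, and put $f_i=D^{-1/2}v_i$. If $\tau_u$ is not small, then $(\Xi z)_u=(Uz)_u$. By Lemma 4.7, such rows contribute at most $K^\ell d^{-1/3}$ to $\mathbb E\|\Xi z\|^2$. If $\tau_u$ is small, then
$$(\Xi z)_u^2=d_u\Big(\sum_iz_i\Big[f_i(u)-\mu_i^{-\ell}\sum_{w\in\partial\tau_u}a^{t_i}_{\tau_u}(w)f_i(w)\Big]\Big)^2 .$$
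This expression is nonnegative. By Lemma 4.7, its expectation over small trees is at most $e^{cd^{-1/3}}$ times its expectation with $\tau_u^*$ in place of $\tau_u$.

Condition on the shape $\tau$ of the ideal tree, whose law does not depend on $u$. Let $\sigma_x$ be the label of node $x$. Since $N$ is reversible with respect to the degrees and $Nf_i=\mu_if_i$,
$$\sum_ud_u\,\mathbb E\big[f_i(\sigma_x)f_j(\sigma_y)\mid\sigma_o=u\big]=\mathbf 1\{i=j\}\,\mu_i^{\mathrm{dist}(x,y)} .$$
The weights depend only on the shape. So after summing over $u$, the terms with $i\ne j$ vanish, and Lemma 4.6(b) bounds the rest by $\sum_iz_i^2(1-Q_{t_i}(\tau))$. Average over $\tau$, and use $q_\ell\ge q$ and (2). This gives
$$\mathbb E\,\Xi^T\Xi\preceq\mathrm{diag}\big(1-q(c,\mu_i)\big)+(\eta+K^\ell d^{-1/3})I .$$

**Concentration.** Row $u$ of $U$ has norm at most $\|\mathcal Ae_u\|/\nu\le\sqrt{c/d}$. Expand $\Xi^T\Xi-I$ into $O(h^{-2})$ terms. Up to transposition and diagonal factors of norm at most $1$, each term is $U^TYU$ with $Y=T_t$ or $Y=T_t^TT_{t'}$. Splitting $Y$ by the row index $u$ of $T_t$ writes it as $\sum_uY_u$. Here $Y_u$ is determined by $\tau_u$, is supported on $\tau_u\times\tau_u$, and has norm at most $2/h$. By Lemma 4.8, with probability at least $1-Kn^{-2}$,
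$$\|\Xi^T\Xi-\mathbb E\,\Xi^T\Xi\|\le K^\ell d^{-1/2}\log^4n .$$

Under the hypothesis on $d$, the two errors involving $d$ sum to at most $\eta$. Then (9) gives the first inequality of the lemma. The second holds because $q(c,\mu_i)\ge q_*\ge10\eta$. ∎

### A.9 Proof of Lemma 4.10

Condition on the first batch, so that $Z$ is fixed. Row $u$ of $P_j$ is determined by $\tau_u$, is supported on $\tau_u$, and has norm at most $\sqrt2\,h^{-j}|\tau_u|$. By Lemma 4.8 and the row bound in Lemma 4.9, with probability at least $1-n^{-2}$,
$$\|Z(P_j-\mathbb EP_j)Z\|\le K^je^{-h\ell}\log^4n .$$

It remains to bound the bias. Let $\Delta=N^j-D^{-1/2}(\mathbb EP_j)D^{1/2}$. A union bound over self-avoiding paths gives $\mathbb P(w\in\partial\tau_u)\le h^j(N^j)_{uw}$. So $0\le\Delta\le N^j$ entrywise. By reversibility and $d_u\le2d$, the column sums of $\Delta$ are at most $2$.

For the row sums, Lemma 4.7 gives
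$$\mathbb E\big[|\partial\tau_u|;\ \tau_u\text{ small}\big]\ge\mathbb E\big[|\partial\tau^*_u|;\ \tau^*_u\text{ small with distinct labels}\big].$$
Given a small shape, two labels coincide with probability at most $d^{2/3}/d=d^{-1/3}$. Moreover $\mathbb E|\partial\tau_u^*|=h^j$, and trees that are not small contribute at most $d^{-1/3}\,\mathbb E|\tau_u^*|^2\le K^jd^{-1/3}$ to this mean. So the row sums of $\Delta$ are at most $K^jd^{-1/3}$.

The operator norm is at most the geometric mean of the largest row sum and the largest column sum. Hence
$$\|\mathcal A^j-\mathbb EP_j\|=\|D^{1/2}\Delta D^{-1/2}\|\le K^jd^{-1/6}.\qquad∎$$

## B Useful theorems

**Theorem B.1** (Matrix Efron–Stein inequality, [21, Theorem 4.2]). *Let $X$ be a centered Hermitian matrix-valued function of independent variables $\zeta=(\zeta_e)$, with $\mathbb E\|X\|^2<\infty$. Let $X^{(e)}$ be its value after $\zeta_e$ is resampled, and put $\mathcal V=\frac12\sum_e\mathbb E[(X-X^{(e)})^2\mid\zeta]$. For every integer $p\ge1$,*
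$$(\mathbb E\,\mathrm{tr}\,X^{2p})^{1/(2p)}\le\sqrt{2(2p-1)}\;(\mathbb E\,\mathrm{tr}\,\mathcal V^p)^{1/(2p)} .$$

**Theorem B.2** (Ridge regression identity). *For every matrix $T$, vector $v$ and $\eta>0$,*
$$v^T(I+\eta^{-1}TT^T)^{-1}v=\min_x\ \|v-Tx\|^2+\eta\|x\|^2 .$$

**Theorem B.3** (Davis–Kahan, residual form). *Let $M$ and $\Sigma$ be symmetric, with $\Sigma\succeq(s+g)I$ for some $g>0$. Let $\Pi$ be the orthogonal projector onto a span of eigenvectors of $M$ with eigenvalues at most $s$. Then $\|\Pi X\|\le\|MX-X\Sigma\|/g$ for every matrix $X$.*

**Theorem B.4** (Mecke formula). *Let $\mathcal P$ be a collection of $\mathrm{Poisson}(c)$ many independent copies of a random element $Y$, with $\mathcal P$ independent of $Y$. For every nonnegative measurable $F$,*
$$\mathbb E\sum_{y\in\mathcal P}F(y,\mathcal P\setminus\{y\})=c\,\mathbb EF(Y,\mathcal P).$$
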